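# Data-Oblivious Convex Hull of Presorted Points with Linear Work in the Binary Forking Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the convex hull vertices of $n$ planar points presorted by $x$-coordinate can be marked in $O(n)$ work and $O(\log n)$ span by a deterministic binary fork-join algorithm whose memory accesses depend only on $n$. The algorithm is also cache-oblivious, and incurs $O(1+n/B)$ serial cache misses on a tall cache with lines of size $B$. The best previous data-oblivious bound that we know of is $O(n\log n)$ work. A second algorithm, which uses unit-cost real arithmetic, attains the same bounds for the shortest path through $n$ presorted vertical segments. Consequently, least-squares isotonic regression and total variation denoising of a sequence have circuits of linear size and logarithmic depth over real arithmetic and comparisons. In contrast, marking the hull of *two* presorted lists takes $\Omega(n\log n)$ work for deterministic data-oblivious algorithms that only copy points and apply polynomial sign tests to $O(1)$ points at a time.

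## 1 Introduction

The planar convex hull is as hard as sorting in general, but it becomes easy once the points are sorted by $x$-coordinate. Graham's scan [19] then takes linear time, and there are PRAM algorithms with linear work [6, 17]. The presorted problem also arises on its own. For example, isotonic regression amounts to the lower hull of a sequence of prefix sums [4], and is computed that way on GPUs [27]. Browne, Chowdhury, Tsai and Zhu [9] gave a cache-oblivious algorithm for presorted points in the binary-forking model with $O(n)$ work, $O(\log n)$ span and $O(n/B)$ cache misses.

Their algorithm is oblivious to the cache, but not to the data. It reaches linear work by leaving discarded points where they are and letting binary searches jump over them through pointers. In this paper we ask whether such adaptivity is needed: **does presorting still help if every memory access must be fixed before the points are seen?** There is reason for doubt. Merging and order-preserving compaction take linear time, yet under this restriction both need $\Omega(n\log n)$ operations on indivisible records [24, 26]. Online oblivious stacks have logarithmic overhead as well [21]. We show that marking the presorted hull loses only a constant factor.

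We work in the ***binary-forking model*** [7], using only forks and joins, with concurrent reads but no races. The ***work*** of an algorithm is its number of operations, and its ***span*** is the length of a longest path in its fork-join graph. Each operation reads and writes $O(1)$ records of constant size.

Cache misses are counted for the serial execution on an ideal cache of size $M$ with lines of size $B$. A ***cache-oblivious*** algorithm [16] knows neither parameter. As in [9], all cache bounds assume a *tall cache*, meaning that $M$ is at least a suitable constant times $B^2$.

We call a deterministic algorithm ***data-oblivious*** if its fork-join graph and the addresses used by each operation depend only on $n$. A conditional copy, for instance, always accesses both its source and its target. Such an algorithm unrolls into a circuit of bounded fan-in whose size and depth are bounded by its work and span. This makes it suitable for secure processors and secure multiparty computation. Ramachandran and Shi [28] began the study of data-oblivious algorithms in the binary fork-join model.

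The closest earlier result is that of Eppstein, Goodrich and Tamassia [14]. They start from presorted points and obliviously label each point with the hull edge above it. Their algorithm merges two hulls in linear time and takes $O(n\log n)$ time overall. This is optimal when the cost of sorting is included, but we know of no better bound for input that is already sorted.

**[Our Contributions.]** We prove the following results.

- For presorted points, we give a data-oblivious and cache-oblivious algorithm that marks the hull vertices with $O(n)$ work, $O(\log n)$ span and $O(1+n/B)$ cache misses. All three bounds are optimal. The algorithm uses only comparisons and orientation tests on input points.
- With unit-cost real arithmetic, we obtain the same bounds for the two-sided version of the problem, the shortest path through presorted vertical segments. This covers one-dimensional total variation denoising.
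- For data-oblivious algorithms that only copy points and apply polynomial sign tests to $O(1)$ of them at a time, marking the hull of two presorted lists takes $\Theta(n\log n)$ work. So does moving the hull vertices of one presorted list, in order, to consecutive positions. This is why our first algorithm marks the vertices where they are.

## 2 A Data-Oblivious $O(\log n)$ Span Algorithm for Presorted Points

We describe how to find the upper hull, as the lower hull is symmetric. The input is an array $A$ of $n$ slots, each holding a point or a *blank*, in which the points have strictly increasing $x$-coordinates. By padding with blanks we take $n$ to be a power of two. A point is a *vertex* of a set if it does not lie on or below a segment joining a point on its left to a point on its right. The task is to blank all other points.

Following Atallah and Goodrich [3], the algorithm of [9] splits the input into blocks and finds a common tangent for every pair of block hulls. This is affordable because a binary search reads few points. An oblivious search must read its entire block, so we can afford only a constant number of searches in each block.

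We use two known ideas. The first is to sample a hull regularly and then extract one secret interval between samples, as in [14]. The second is Clarkson's observation [11] that adding all violated constraints to a sample of a linear program gains a constraint of the optimal basis. The hull edge over a vertical line is the optimum of a linear program in two variables [22], so two such rounds capture it.

Many edges have been found simultaneously before, by solving one linear program for each [10], or by sampling blocks that are polynomially large in their number [13]. Our observation is that the hull of a single sample serves all block boundaries at once, and that each block needs to be tested against only two of its edges. The resulting reduction works even for blocks of constant size.

### 2.1 The Sample and Its Invariants

Fix a power of two $g$ with $2g^2\le n$. We divide $A$ into **cells** of $g$ slots, and group the cells into **blocks** of $g$ cells. The boundaries between blocks are **walls**. If a point set has points on both sides of a wall, its **bridge** at that wall joins its last vertex before the wall to its first vertex after the wall.

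We begin by solving each block separately. Let $S$ be the set of surviving points, which has the same vertices as the input. The first point of $S$ in a cell is the **leader** of that cell. Every cell is either **open** or **closed**. The **sample** $R$ consists of all leaders and all points of $S$ in open cells. Since $R$ meets every cell that $S$ meets, the two sets have bridges at the same walls.

A point of $S\setminus R$ is a **conflict** if it lies on or above the line through the bridge of $R$ at one of the walls of its own block.

> **Algorithm 1: One level of the presorted algorithm**
>
> **Data:** An array $A$ of $n$ slots, and the parameter $g$.
> **Result:** $A$ with every point that is not a vertex blanked.
>
> 1. *(Inner calls.)* Solve all blocks in parallel. Close every cell.
> 2. For $t=0,1,2$:
>    - (a) Copy the sample $R$, in order, into an array of $16n/g$ slots.
>    - (b) *(Outer call.)* Solve that array. Tell each block the bridges of $R$ at its walls.
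>    - (c) If $t<2$, open every cell that contains a conflict.
> 3. Blank every point that lies strictly between the endpoints of the last bridge found at either wall of its block.

Section 2.3 specifies $g$ and the algorithms used for the inner and outer calls. Three invariants hold at the start of round $t$.

- **Invariant 1.** The points of $S$ in each block form a strictly concave chain.
- **Invariant 2.** Each block has at most $2t$ open cells.
- **Invariant 3.** The sample contains at least $t$ of the two endpoints of every bridge of $S$.

Apart from its calls, the algorithm is built from three kinds of **passes** over arrays of $O(n)$ records:

- a *map*, which is a parallel loop in which each operand address is a fixed nondecreasing function of the loop index;
- a *scan*, which is a possibly segmented prefix or suffix computation with an associative operation;
- a *transposition* of each block, viewed as a $g\times g$ matrix whose rows are its cells.

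The standard recursive implementations are data-oblivious and take $O(n)$ work, $O(\log n)$ span and $O(1+n/B)$ cache misses [8, 16]. Scans can tell each slot the nearest flagged records on either side, and can aggregate or broadcast a value within each cell or block. Once the sample can be moved, all remaining steps of Algorithm 1 are therefore $O(1)$ passes.

**Lemma 2.1.** *Suppose each block has at most $k=O(1)$ open cells. Then $O(1)$ passes copy the sample, in order, into an array with $(2k+1)g$ slots per block. Another $O(1)$ passes return a label from each copy to its original slot.*

*Proof.* The *rank* of a cell is the number of open cells of its block up to and including that cell. Ranks are computed by a scan. For each block we write the sequence
$$K_0\;C_1\;K_1\;\cdots\;C_k\;K_k$$
of arrays of $g$ slots. Slot $i$ of $K_j$ receives the leader of cell $i$ if that cell is closed and has rank $j$. The array $C_j$ receives the open cell of rank $j$, if there is one. All other slots are blank. This lists the sample in order.

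To fill $K_j$, a scan copies each leader to the start of its cell and a map copies it onward. To fill $C_j$, take a copy of the block, blank every cell except the open cell of rank $j$, and transpose. Row $i$ now holds at most one record, which a scan and a map deliver to $C_j[i]$.

To return labels, every slot of cell $i$ reads $K_0[i],\dots,K_k[i]$, and the leader of a closed cell keeps the label selected by its rank. For $C_j$, form the matrix whose $i$th row consists of $g$ copies of $C_j[i]$, and transpose it. Every cell now has a copy of $C_j$, and the open cell of rank $j$ keeps it. ∎

By Invariant 2 we may take $k=4$. We pad the resulting $9g$ slots per block to $16g$.

### 2.2 Preserving the Invariants

Invariant 1 holds after Step 1, and $S$ does not change during the rounds. The other two invariants are trivial for $t=0$. Lemma 2.2 preserves Invariant 2. Since the sample only grows, Lemma 2.3 preserves Invariant 3.

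**Lemma 2.2.** *The conflicts of a block lie in at most two cells.*

*Proof.* Let $\ell$ be the line through a bridge of $R$, so that no point of $R$ is strictly above $\ell$. Suppose $q,q'\in S\setminus R$ lie on or above $\ell$ in different cells of one block, with $q$ before $q'$. The leader $r$ of the cell of $q'$ belongs to $R$, so it comes strictly between $q$ and $q'$. By Invariant 1, $r$ is strictly above the segment $qq'$ and hence strictly above $\ell$, a contradiction. Each of the two walls of the block therefore accounts for at most one cell. ∎

**Lemma 2.3.** *Let $ab$ be a bridge of $S$. If $a$ and $b$ are not both in $R$, then at least one of them is a conflict.*

*Proof.* Assign strictly increasing abscissae $\xi_w$ to the walls, so that $\xi_w$ strictly separates the points before $w$ from those after it. Let $ab$ be the bridge at $w$, with $a$ on the left, and let $\ell^*$ be its line. Let $\ell$ be the line of the bridge of $R$ at $w$. We regard lines as affine functions of $x$. The bridge of $R$ lies on or below $\ell^*$, so
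$$\ell(\xi_w)\le \ell^*(\xi_w).$$

We first claim that some point of $\{a,b\}\setminus R$ lies on or above $\ell$. Otherwise both $a$ and $b$ lie on or below $\ell$, and at least one lies strictly below. Since $x(a)<\xi_w<x(b)$, this gives $\ell^*(\xi_w)<\ell(\xi_w)$, a contradiction.

By symmetry assume that this point is $b$. Let $w'$ be the left wall of the block of $b$, and let $\ell'$ be the line of the bridge of $R$ at $w'$. That bridge exists because $w'$ separates $a$ from $b$. If $w'=w$, then $b$ is a conflict. Otherwise $\xi_w<\xi_{w'}<x(b)$. Each of the two bridges of $R$ lies on or below the line of the other, so
$$\ell(\xi_w)\le\ell'(\xi_w)\qquad\text{and}\qquad \ell(\xi_{w'})\ge\ell'(\xi_{w'}).$$
The affine function $\ell-\ell'$ is thus nonnegative to the right of $\xi_{w'}$. Hence $b$ lies on or above $\ell'$ and is a conflict. ∎

**Lemma 2.4.** *Algorithm 1 leaves exactly the vertices.*

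*Proof.* In the last round, $R$ is a subset of $S$ that contains both endpoints of every bridge of $S$. So $R$ and $S$ have the same bridges, and Step 3 blanks no vertex. Now let $q\in S$ not be a vertex. It lies on or below the edge joining two consecutive vertices on either side of it. By Invariant 1 these are not both in the block of $q$. That edge is therefore the bridge at a wall of this block, and Step 3 blanks $q$. ∎

### 2.3 Analysis of Work, Span, and Cache Misses

With a large constant $g$, Algorithm 1 already gives the recurrence $W(n)=3W(16n/g)+O(n)$ and hence linear work. Its span is polynomial, however, because the outer calls run one after another. We reduce the span by combining several choices of $g$, in the usual manner of accelerated cascading. We state this step in a form that Section 3 can reuse.

A *sampling reduction* for a problem on arrays has a constant $c$, which is a power of two. For all powers of two $n$ and $g$ with $2g^2\le n$, it solves an instance of size $n$ by a fixed sequence consisting of:

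- one or two batches of inner calls, all run in parallel, where a batch solves the $n/g^2$ blocks of one array;
- between $2$ and $c$ outer calls of size $cn/g$, run one after another;
- $O(1)$ passes.

A *base algorithm* is a data-oblivious and cache-oblivious algorithm with $O(n^e)$ work and space, $O(\log n)$ span and $O(1+n^e/B)$ cache misses, for some constant $e\ge2$.

**Lemma 2.5.** *A problem with a sampling reduction and a base algorithm has a data-oblivious and cache-oblivious algorithm with $O(n)$ work and space, $O(\log n)$ span and, on a tall cache, $O(1+n/B)$ cache misses.*

*Proof.* Write $\mathrm{Red}(g;X,Y)$ for the reduction that uses algorithm $X$ for inner calls and $Y$ for outer calls, with $g$ rounded up to a power of two. Below a sufficiently large constant size, every algorithm runs the base algorithm. The work and span of $\mathrm{Red}(g;X,Y)$ satisfy
$$W(n)\le \frac{2n}{g^2}\,W_X(g^2)+c\,W_Y(cn/g)+O(n),$$
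$$T(n)\le T_X(g^2)+c\,T_Y(cn/g)+O(\log n).$$
We build the algorithm in four stages.

*Stage 1.* If $X$ has work $O(n^e)$ with $e\ge2$ and span $O(\log n)$, then $\mathrm{Red}(n^{1/4};X,X)$ has work $O(n^{(1+e)/2}+n^{3e/4})=O(n^{3e/4})$ and span $O(\log n)$. A constant number of repetitions bring the work of the base algorithm down to $O(n^2)$. One more gives an algorithm $X_1$ with work $O(n^{3/2})$ and span $O(\log n)$.

*Stage 2.* Define $X_2=\mathrm{Red}(n^{1/3};X_2,X_1)$ recursively. Its outer calls take $O(n)$ work and $O(\log n)$ span. Its inner calls have size at most $n^{3/4}$, so the span is a geometric series with sum $O(\log n)$. There are at most $\log_{4/3}\log n$ levels, and the total input size at most doubles from one level to the next. The work is thus $O(n\log^3 n)$.

*Stage 3.* Define $X_3=\mathrm{Red}(c^7;\text{base},X_3)$ recursively. Then
$$W(n)\le c\,W(n/c^6)+O(n),\qquad T(n)\le c\,T(n/c^6)+O(\log n),$$
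so the work is $O(n)$ and the span is $O(n^{1/6})$.

*Stage 4.* The final algorithm is $\mathrm{Red}(\log^3 n;X_3,X_2)$. Its inner calls have size $O(\log^6 n)$, so together they take $O(n)$ work and $O(\log n)$ span. Its outer calls have size $O(n/\log^3 n)$, so they meet the same bounds.

For space and cache misses, give every call a contiguous *frame* of scratch memory. A base call of size $m$ gets $\Theta(m^e)$ words. Any other call of size $m$ gets $\Theta(m)$ words for its own arrays, followed by the disjoint frames of its children in serial order. Frame sizes obey the work recurrences, so the root frame has size $F=O(n)$. A call touches only its frame and its argument, which is a contiguous array no longer than the frame.

Say that a call is *large* if its frame has more than $B$ words, and *small* otherwise. A small call touches $O(1)$ lines, so we may assume that the root is large. A large base call with a frame of size $F'$ incurs $O(F'/B)$ misses. Any other large call of size $m$ incurs the following misses outside its large children:

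- $O(1+m/B)$ for its passes;
- $O(1)$ for each small outer call;
- $O(1+F'/B)$ for each batch of small inner calls with total frame size $F'$, because such a batch moves from left to right through consecutive arguments and consecutive frames.

The terms divided by $B$ are charged to disjoint parts of the root frame. The total is therefore $O(L+F/B)$, where $L$ is the number of large calls. Children come in groups of at least two with equal frame sizes, so a large call has either no large child or at least two. Those with none have disjoint frames, which gives $L\le 2F/B$.

Finally, the runtime stack has constant-size entries and adds $O(1+n/B)$ misses. The $O(\log n)$ frame sizes can be tabulated at the start in order of input size, and small calls read only $O(1)$ lines of this table. ∎

**Theorem 2.6.** *The convex hull vertices of $n$ points sorted by $x$-coordinate can be marked by a data-oblivious and cache-oblivious algorithm with $O(n)$ work and space, $O(\log n)$ span and, on a tall cache, $O(1+n/B)$ cache misses. The algorithm uses only comparisons and orientation tests on input points, and needs no general position assumption.*

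*Proof.* Segmented scans keep one highest point for each $x$-coordinate. Algorithm 1 is then a sampling reduction with $c=16$.

For a base algorithm, run a parallel loop over all triples $(j,i,k)$ in lexicographic order. Record whether $i<j<k$, all three slots hold points, and $A[j]$ lies on or below the segment $A[i]A[k]$. A segmented scan then decides which points to blank. This takes $O(n^3)$ work and $O(\log n)$ span. If $n\le B$ the input stays in the cache, and otherwise each run of the last index costs $O(n/B)$ misses. So there are $O(1+n^3/B)$ misses.

Apply Lemma 2.5, and repeat for the lower hull. ∎

### 2.4 Output Formats, Circuits, and Work Stealing

Two more scans label each point with the nearest vertices on either side, which gives the output format of [14]. If a contiguous list is wanted, the usual prefix sum and scatter produce it within the same bounds. That last step is not data-oblivious, but its accesses reveal only which positions hold vertices. Section 4 gives a lower bound for hiding this as well.

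**Corollary 2.7.** *Weighted least-squares isotonic regression of a sequence of $n$ reals has a circuit of size $O(n)$ and depth $O(\log n)$ whose gates perform real arithmetic, comparisons and conditional copies.*

*Proof.* Given values $y_i$ and weights $w_i>0$, consider the points $P_k=(\sum_{i\le k}w_i,\ \sum_{i\le k}w_iy_i)$ for $0\le k\le n$. The $i$th fitted value is the slope of their lower hull between the abscissae of $P_{i-1}$ and $P_i$ [4]. Compute the points by a scan, apply Theorem 2.6, distribute the edges by two scans, and unroll the algorithm. ∎

Acar, Blelloch and Blumofe [1] show that a race-free fork-join computation on private LRU caches incurs $O(M/B)$ additional misses per steal, not counting false sharing. Our serial bound also holds for LRU caches [16]. In that model, a work-stealing execution with $s$ steals therefore incurs $O(1+n/B+sM/B)$ misses.

## 3 A Data-Oblivious $O(\log n)$ Span Algorithm for Taut Strings

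An upper hull is a string pulled tight over obstacles that lie below it. We now allow obstacles on both sides, which gives the shortest path problem in a monotone polygon. It is solved serially by the funnel algorithm [23], and there are PRAM algorithms for it [18], but these methods are not data-oblivious. Our algorithm reuses the sample of Section 2. Because obstacles now push in both directions, we combine five tentative strings instead of relying on the last one. This section assumes unit-cost real arithmetic.

A **window** is a vertical segment $\{x\}\times[l,u]$. It is *pinned* if $l=u$. The input is an array of windows and blanks, with strictly increasing abscissae, whose first and last windows are pinned. We identify a window with its abscissa when convenient. The **floor** and the **ceiling** are the piecewise linear interpolations of the values $l$ and $u$.

A **string** is a continuous function $\sigma$ that is linear between consecutive windows. It *violates* a window if $\sigma(x)\notin[l,u]$. It *bends down* where its slope decreases and *bends up* where its slope increases. It is **taut** if it passes through the first and last windows and obeys the *bending rule*: it bends down only where $\sigma(x)=l$, and bends up only where $\sigma(x)=u$. A taut string may violate windows.

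The **solution** $\sigma^*$ is the taut string that violates no window, and we want its value at every window. A shortest string that violates no window is taut, since a bend that breaks the rule could be flattened slightly. Uniqueness follows from a standard comparison principle.

**Lemma 3.1.** *Let $\sigma$ and $\tau$ be continuous and piecewise linear on $[p,q]$. Suppose $\sigma\le\tau$ at $p$, at $q$, and at each interior point where $\sigma$ bends down or $\tau$ bends up. Then $\sigma\le\tau$ on $[p,q]$. The interior condition holds automatically if both functions obey the bending rule and violate no window in $(p,q)$.*

*Proof.* If $\sigma-\tau$ has a positive maximum, its leftmost maximizer is interior, and $\sigma-\tau$ bends down there. So $\sigma$ bends down or $\tau$ bends up at that point, a contradiction. For the last statement, at such a bend we have $\sigma=l\le\tau$ or $\tau=u\ge\sigma$, respectively. ∎

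The next lemma takes the place of Invariant 3.

**Lemma 3.2.** *Let $\sigma_1,\dots,\sigma_5$ be taut strings such that no window is violated by two of them. Then $\sigma^*$ is their pointwise median.*

*Proof.* Fix $x$. Among the first window, the last window and the windows where $\sigma^*$ bends up, let $p\le x$ and $q\ge x$ be the nearest to $x$. Then $\sigma^*$ passes through the tops of $p$ and $q$, and does not bend up between them.

Suppose $\sigma_t$ violates neither $p$ nor $q$. Then $\sigma_t\le\sigma^*$ at both. Wherever $\sigma_t$ bends down we have $\sigma_t=l\le\sigma^*$. Lemma 3.1 gives $\sigma_t(x)\le\sigma^*(x)$. So at most two of the five values exceed $\sigma^*(x)$. By symmetry at most two are smaller. ∎

A **tube** is a run of consecutive windows over which the floor is concave and the ceiling is convex. Tubes take the place of Invariant 1. The following decomposition is a form of the hourglass of Guibas and Hershberger [20].

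**Lemma 3.3.** *Two batches of inner calls and $O(1)$ passes shrink some windows and blank others, so that each block consists of at most two tubes. The solution is unchanged at the remaining windows and is known at the blanked ones.*

*Proof.* Solve each nonempty block twice. Let $P$ be its solution when its first and last windows are pinned at their bottoms, and $Q$ its solution when they are pinned at their tops. Lemma 3.1 gives
$$l\le P\le\sigma^*\le Q\le u$$
at every window of the block. If $P$ bends up at a window, then $P=u$ and hence $P=Q$ there. Likewise $P=Q$ wherever $Q$ bends down.

Replace each window by $[P(x),Q(x)]$. By the displayed inequalities, $\sigma^*$ is still taut and violates no window. If $P<Q$ at every window, then $P$ is concave and $Q$ is convex, so the block is a tube.

Otherwise let $\alpha$ and $\omega$ be the first and last windows with $P=Q$. Lemma 3.1 gives $Q\le P$ on $[\alpha,\omega]$, so $\sigma^*=P$ there. Record these values and blank the windows strictly between $\alpha$ and $\omega$. These two windows are now pinned, so any bend is allowed at them. Straightening $\sigma^*$ between them therefore gives the solution of the new instance. The windows of the block up to $\alpha$ form one tube, and the remaining windows, if any, form another. ∎

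From now on we work with the new instance. Leaders and the sample $R$ are defined as before. Initially we open the cells containing the first or last window of a tube, so $R$ is itself a valid instance. Let $\rho$ be its solution.

A **gap** is the interval between two consecutive windows of $R$. If a gap has windows in its interior, then it lies in one tube and those windows lie in one cell. A gap is a *floor gap* if it and its two neighboring gaps lie in one tube, and $\rho$ touches the floor at all four ends of these three gaps. *Ceiling gaps* are defined symmetrically.

The **completion** of $\rho$ equals the floor on floor gaps, the ceiling on ceiling gaps, and $\rho$ elsewhere. To see that this is well defined, suppose the floor and ceiling agree at both ends of a gap in a tube. On that gap the floor is at least their common chord and the ceiling is at most that chord, so all three coincide.

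> **Algorithm 2: One level of the taut string algorithm**
>
> **Data:** An array of $n$ windows and blanks, and the parameter $g$.
> **Result:** The value of $\sigma^*$ at every window.
>
> 1. *(Inner calls.)* Apply Lemma 3.3. Open exactly the cells that contain the first or last window of a tube.
> 2. For $t=1,\dots,5$:
>    - (a) Copy the sample, in order, into an array of $256n/g$ slots.
>    - (b) *(Outer call.)* Find its solution $\rho$, and let $\sigma_t$ be the completion of $\rho$.
>    - (c) If $t<5$, open every cell that contains a window violated by $\sigma_t$.
> 3. At each remaining window, output the median of $\sigma_1,\dots,\sigma_5$.

**Lemma 3.4.** *The completion $\sigma$ of $\rho$ is taut and violates no window of $R$. In each tube, the windows it violates lie in at most ten cells.*

*Proof.* The completion agrees with $\rho$ at the windows of $R$, so it is continuous and violates none of them.

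Consider a floor gap and its two neighbors. On each of these three gaps, $\sigma$ is the floor or the chord of the floor. By the observation above, this holds even if one of them is a ceiling gap. So over the three gaps $\sigma$ interpolates points of a concave function, and is concave. It equals the floor on the middle gap, so it obeys the bending rule on that gap, including at its ends. Ceiling gaps are symmetric. Near every other point $\sigma$ coincides with $\rho$, which obeys the rule. Hence $\sigma$ is taut.

Now fix a tube. Let $I$ be the smallest interval containing those of its sample windows at which $\rho$ touches the floor. Define $J$ likewise for the ceiling. Either interval may be empty. The floor never bends up inside $I$, and $\rho$ bends down only on the floor. By Lemma 3.1, $\rho$ is at most the floor on $I$, so it touches the floor at every sample window in $I$. All gaps of $I$ except the first and last are therefore floor gaps, in which $\sigma$ violates nothing. The same argument applies to $J$.

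The rest of the tube consists of at most three intervals. On each of them $\sigma=\rho$, and $\rho$ is linear by the bending rule. Within such an interval, the set where the concave floor exceeds $\rho$ is again an interval. It contains no sample window, so it lies in one gap. The same holds for the set where $\rho$ exceeds the ceiling. Violations thus occur in at most $2+2+3\cdot2=10$ gaps, and hence in at most ten cells. ∎

**Theorem 3.5.** *With unit-cost real arithmetic, the height at every window of the shortest path through $n$ presorted windows, the first and last of them pinned, can be computed by a data-oblivious and cache-oblivious algorithm with $O(n)$ work and space, $O(\log n)$ span and, on a tall cache, $O(1+n/B)$ cache misses.*

*Proof.* A window violated by $\sigma_t$ belongs to every later sample, so it is never violated again. Algorithm 2 is therefore correct by Lemmas 3.2–3.4.

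A block never has more than $4+4\cdot20=84$ open cells, so Lemma 2.1 needs $169g\le256g$ slots per block. After the values of $\rho$ have been returned to the sample, scans give each window the two nearest sample windows on either side, with their values and tubes. This determines $\sigma_t$ at that window. So Algorithm 2 is a sampling reduction with $c=256$.

It remains to give a base algorithm. For windows $p\le q$, let $h_{pq}$ be the upper hull of the tops of $p$ and $q$ and the bottoms of the windows strictly between them. Lemma 3.1 gives $\sigma^*\le h_{pq}$ on $[p,q]$. For the pair chosen in the proof of Lemma 3.2, $\sigma^*$ is concave on $[p,q]$ and lies on or above all these points, so equality holds. Hence
$$\sigma^*(x)=\min_{p\le x\le q}h_{pq}(x).$$
The value $h_{pq}(x)$ is the greatest height at $x$ of a possibly degenerate segment joining two of its defining points. A loop over 5-tuples of slots and two segmented scans thus give a base algorithm with $e=5$, analyzed as in Theorem 2.6. Now apply Lemma 2.5. ∎

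**Corollary 3.6.** *For $y\in\mathbb R^n$ and $\lambda\ge0$, the minimizer of $\frac12\sum_i(\theta_i-y_i)^2+\lambda\sum_i|\theta_{i+1}-\theta_i|$ is computed by a circuit of size $O(n)$ and depth $O(\log n)$ with the gates of Corollary 2.7.*

*Proof.* Let $Y_i=y_1+\dots+y_i$. Place the window $[Y_i-\lambda,Y_i+\lambda]$ at $x=i$ for $0<i<n$, and pin the ends at $(0,0)$ and $(n,Y_n)$. The minimizer is $\theta_i=\sigma^*(i)-\sigma^*(i-1)$ [12, 25]. Unroll the algorithm of Theorem 3.5. ∎

## 4 An $\Omega(n\log n)$ Work Lower Bound for Merging Two Hulls

The second algorithm of Browne et al. [9] merges *quarter hulls*, which are strictly concave chains increasing in both coordinates. Two of them can be merged adaptively in linear time. We show that this step has no oblivious counterpart of the kind in Section 2, even if only marks are required and no point has to be moved to the output.

A data-oblivious algorithm is **atomic** if every memory location holds either a copy of an input point or an ordinary word, and every operation acts as follows. It evaluates the signs of finitely many fixed polynomials in the coordinates of the $O(1)$ points it reads. From these signs and the words it reads, it decides in an arbitrary way which words and which of those points to write. The algorithm of Theorem 2.6 is atomic.

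We use the distance argument behind the shifting graphs of Pippenger and Valiant [26].

**Lemma 4.1.** *Let a graph of bounded degree contain distinct vertices $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_{2m}$. Suppose that for each $s\in\{0,\dots,m-1\}$ there are walks from $\alpha_i$ to $\beta_{i+s}$, for $1\le i\le m$, such that every vertex lies on $O(1)$ of them. Then the graph has $\Omega(m\log m)$ vertices.*

*Proof.* For some $d=\Omega(\log m)$, every ball of radius $d$ has at most $m/2$ vertices. For each $i$, at least half of the shifts $s$ put $\beta_{i+s}$ at distance more than $d$ from $\alpha_i$. So for some $s$, at least $m/2$ of the walks visit more than $d$ distinct vertices each. ∎

Part (b) below is essentially the known bound for order-preserving compaction [24, 26]. For part (a) we must show that certain points have to meet. We do this with an infinitesimal adversary in the style of Erickson [15].

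**Theorem 4.2.** *For deterministic atomic data-oblivious algorithms, each of the following tasks takes $\Theta(n\log n)$ work:*

*(a) marking the upper hull vertices of the union of two quarter hulls, each given as a sorted list of $n$ points, with $n$ even;*

*(b) writing the upper hull vertices of $n$ presorted points, in order, to the first positions of an array.*

*Proof.* The upper bounds follow from Theorem 2.6, preceded by a merging network [5] for (a) and followed by a sorting network [2] for (b).

For the lower bounds, form a graph with a vertex for each operation, input position and output position. Join two vertices when they access the same address consecutively in the serial order. An input counts as the first access to its address and an output as the last. This graph has bounded degree and does not depend on the points. Whenever a vertex receives a point $p$, we can trace $p$ back to its input position along a walk whose vertices all read or write $p$. In any one execution, each vertex handles $O(1)$ points.

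*Part (b).* Let $m=\lfloor (n-1)/2\rfloor$ and $0\le s<m$. Take $p_0=(0,s(s+1)+1)$ and $p_j=(j,-j^2)$ for $1\le j<n$. The line $p_jp_{j+1}$ has height $j(j+1)$ at $x=0$, so the vertices are $p_0,p_{s+1},p_{s+2},\dots$. Output position $i+1$ thus receives $p_{i+s}$. Apply Lemma 4.1 with $\alpha_i$ as this output position and $\beta_j$ as the input position of $p_j$.

*Part (a).* Let $m=n/2$ and $0\le s<m$. Fix chords of the curve $y=\sqrt x$ with disjoint $x$-ranges, numbered $1-m,\dots,2m$ from left to right. The first list consists of the endpoints $a_i,a_i'$ of chords $1,\dots,m$. The second consists of the midpoints of chords $1-s,\dots,2m-s$. For $1\le i\le m$, the midpoint $b_i$ of chord $i$ has position $i+s$ in the second list. We call $\{a_i,a_i',b_i\}$ the $i$th *triple*.

All input points not on a given chord lie strictly below its line. After any sufficiently small perturbation, both lists are therefore quarter hulls, and $b_i$ is a vertex of their union exactly when it is strictly above the line $a_ia_i'$. We will choose a perturbation for which every triple is read in full by some operation.

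Write
$$b_j=(1-\lambda_j)a_j+\lambda_ja_j'+(0,t_j)\qquad(1\le j\le m).$$
Let $z$ list the $\lambda_j$ and the coordinates of all points other than $b_1,\dots,b_m$. A *test* is a polynomial of some operation together with a tuple of input points that the operation might read. There are finitely many tests.

Fix a test $f$, and let $J$ index the triples wholly contained in its tuple. Substituting for $b_j$ only when $j\in J$ gives
$$f=\sum_\mu f_\mu(v)\,t^\mu .$$
Here $t^\mu$ ranges over monomials in the $t_j$ with $j\in J$. The vector $v=v(z,t)$ lists the $\lambda_j$ with $j\in J$ and the coordinates of the unsubstituted points of the tuple. Any two points of a collinear triple can be moved independently while the triple stays collinear. So the image of $z\mapsto v(z,0)$ has nonempty interior, and each nonzero $f_\mu$ gives a nonzero polynomial $f_\mu(v(z,0))$ in $z$. Choose $z$ near its initial value so that none of these polynomials vanishes, for any test.

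Let the integer $K\ge2$ exceed the degree of every test, and put $t_j=\eta_j\varepsilon^{K^j}$ with $\eta_j=\pm1$. Distinct monomials $t^\mu$ then have distinct orders in $\varepsilon$. For small enough $\varepsilon>0$, each test is either identically zero or has the sign of $f_\mu(v(z,0))\,t^\mu$, where $t^\mu$ is its monomial of lowest order with $f_\mu\neq0$. This sign depends only on the $\eta_j$ with $j\in J$.

Run the algorithm with every $\eta_j=1$, and suppose that no operation reads all of triple $i$. By induction over the operations, changing $\eta_i$ to $-1$ changes no sign and no decision. The marks are then unchanged although $b_i$ is no longer a vertex, a contradiction.

So some operation reads both $a_i$ and $b_i$. Tracing them back gives a walk from the input position $\alpha_i$ of $a_i$ to position $\beta_{i+s}$ of the second list. Every vertex on this walk handles a point of triple $i$, so each vertex lies on $O(1)$ of the $m$ walks. Lemma 4.1 completes the proof. ∎

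## 5 Conclusion

We have shown that the optimal work, span and tall-cache bounds for marking the hull of presorted points can be met with a fixed access pattern. With real arithmetic, the same holds for taut strings. Both algorithms rest on a reduction to a constant number of sampled instances, between which each block opens only a constant number of cells. For deterministic atomic algorithms, a second sorted list already raises the oblivious cost to that of sorting.

The constants in Lemma 2.5 are very large, and we have not tried to reduce them. We also do not bound the bit length of the intermediate numbers in Section 3. It remains to decide whether the tall cache, which we need only for transpositions, can be avoided at logarithmic span, and whether the hull vertices of a simple polygon can be marked by a circuit of linear size.
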